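# Exact worst-case exponents of trust-region radius updates under linearly growing convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieussec and Bastin showed that five classes of trust-region radius updates share the same order of complexity when the model Hessians are bounded. We show that standard representatives of these classes no longer do so when the model Hessians grow linearly. Let the models be convex, with $0\preceq H_k\preceq (M_0+bk)I$, and let the objective be $\sigma$-strongly convex with Lipschitz gradient. For steps computed by truncated conjugate gradients with relative tolerance $\min\{\xi,\|g_k\|^\theta\}$, the worst-case exponent $E^*$ in the decay $k^{-E^*}$ of the optimality gap is the median of $\sigma\varrho_-/b$, $1/\theta$ and $\sigma\varrho_+/b$. For exact subproblem solutions it is $\sigma\varrho_-/b$. The numbers $\varrho_\pm$ are explicit and depend only on the radius rule. For the retrospective rule we assume that its lower retrospective threshold is small.

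The matching examples use one quadratic in four variables, a large $M_0$ and adversarial positive definite models. No radius rule has an exponent above $2\sigma/b$, and the step-driven and retrospective rules reach this value when the tolerance is fixed. Without convexity of the objective, the same numbers give the exact constant in the exponent of the $\exp(\Theta(\varepsilon^{-2}))$ complexity.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^p} f(x),$$
where $f$ is bounded below and has a Lipschitz continuous gradient. A trust-region method minimises a quadratic model with Hessian $H_k$ over a ball of radius $\Delta_k$, then revises the radius according to the outcome.

**The radius update problem.** Rieussec and Bastin [1] identify three conditions on $\{\Delta_k\}$ that give $\mathcal O(\varepsilon^{-2})$ complexity for bounded $H_k$, and $\liminf_k\|\nabla f(x_k)\|=0$ when $\|H_k\|$ grows linearly. They apply them to fixed-factor, gradient-scaled, step-driven, criticality-anchored and retrospective mechanisms. One of their questions is whether the mechanism affects worst-case complexity. In their bounds it affects only constant factors.

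Under linear growth, constants become exponents. A successful step reduces a strongly convex objective by a relative amount that may be only of order $1/k$, and the optimality gap then decays like a power of $k$. We determine that power.

**Contributions.** Assume $0\preceq H_k\preceq(M_0+bk)I$. Let $\eta_1\le\eta_2$ be the thresholds of the rule and $\gamma_1\le\gamma_2\le1<\gamma_3$ its factors, and put
$$\pi_i=\frac{\ln(1/\gamma_i)}{\ln(\gamma_3/\gamma_i)}\quad(i=1,2),\qquad \bar\varrho=\min\{\pi_1\eta_2,\ (1-\pi_2)\eta_1+\pi_2\eta_2\}.$$
Table 1 attaches two numbers $\varrho_-<\varrho_+$ to each rule of Section 2.2.

| Mechanism | $\varrho_-$ | $\varrho_+$ | Example |
|---|---|---|---|
| fixed-factor (R-delta) | $\bar\varrho$ | $2\pi_1$ | $(1/4,\ 1)$ |
| gradient-scaled (R-grad) | $\bar\varrho$ | $2\pi_1$ | $(1/4,\ 1)$ |
| step-driven (R-step) | $\bar\varrho$ | $2$ | $(1/4,\ 2)$ |
| criticality-anchored (R-DFO) | $\pi_1\eta_1$ | $2\pi_1$ | $(1/8,\ 1)$ |
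| retrospective (R-RTR), under (2.1) | $\pi_1\eta_1$ | $2$ | $(1/8,\ 2)$ |

*Table 1. The last column is $(\varrho_-,\varrho_+)$ for $(\eta_1,\eta_2)=(1/4,3/4)$ and $(\gamma_1,\gamma_2,\gamma_3)=(1/2,1,2)$.*

Let $\theta\in[0,\infty)$ denote truncated conjugate gradients (CG) with relative tolerance $\min\{\xi,\|\nabla f(x_k)\|^\theta\}$, and let $\theta=\infty$ denote exact subproblem solutions. With $1/0=\infty$ and $1/\infty=0$, define
$$E^*=\operatorname{median}\Big\{\frac{\sigma\varrho_-}{b},\ \frac1\theta,\ \frac{\sigma\varrho_+}{b}\Big\}.\tag{1.1}$$
On $\sigma$-strongly convex functions, the optimality gap is $\mathcal O(k^{-E})$ for every $E<E^*$ (Theorem 3.3). For every $E>E^*$, there is a run on a fixed quadratic, with $M_0$ large, whose gap is $\Omega(k^{-E})$ (Theorem 4.4). This has three consequences.

1. *The mechanisms differ polynomially.* Take $\sigma=b$ and the parameters of Table 1. With exact solutions, the worst-case number of iterations to reach a gap $\varepsilon$ has exponent $4$ in $1/\varepsilon$ for R-delta and $8$ for R-RTR. With a fixed CG tolerance the exponents are $1$ and $1/2$, so the ranking is reversed.
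2. *A tighter inner tolerance can slow the method.* Over a whole interval of values of $\sigma/b$, the exponent is exactly $1/\theta$.
3. *Two of the mechanisms are optimal when the tolerance is fixed.* No radius rule has an exponent above $2\sigma/b$ (Proposition 6.1).

For possibly nonconvex $f$ with initial gap at most $F$, Theorem 5.1 shows that the logarithm of the first-order complexity has sharp leading term $2bF/(\varrho\varepsilon^2)$. Here $\varrho=\varrho_-$ for exact solutions and $\varrho=\varrho_+$ for truncated CG.

**Relation to existing work.** Convergence under linear growth is due to Powell [2]; see also Grapiglia, Yuan and Yuan [3]. The closest results are those of Leconte and Orban [4] and of Diouane, Habiboullah and Orban [5]. They establish the sharp order $\varepsilon^{-2/(1-r)}$ for growth of degree $r<1$. For linear growth, [5] obtains complexity exponential in $\varepsilon^{-2}$, and its revised version also gives upper bounds for convex and strongly convex objectives. To our knowledge, these works do not determine the constant in the exponent for growth in the iteration counter.

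The companion paper [6] of [1] separates the mechanisms by whether the constraint eventually becomes inactive, after which the local rate does not depend on the mechanism. Radius policies with exact Hessians are studied in [7].

**What is new here.** Formula (1.1), the values in Table 1 and the long-step construction of Section 4.3 are new to our knowledge. Counting iterations through the logarithm of the radius is classical [2, 3], and slowing a method by large scalar model Hessians is the device of [4, 5]. The Huber function of Section 5 is a familiar worst case for gradient methods [8].

Our worst case is taken over all model sequences obeying the growth bound. As in [1], the model may change after a rejected step. We do not claim that a particular quasi-Newton formula generates our examples.

**Outline.** Section 2 states the algorithm. Section 3 proves the rate and Section 4 its sharpness. Section 5 treats first-order complexity, and Section 6 discusses arbitrary rules and indefinite models.

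**Notation.** Norms are Euclidean. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $u_k=\|g_k\|$ and $f^*=\inf f$. In upper bounds we assume $g_k\ne0$, since otherwise the method stops.

## 2 The trust-region algorithm and its subproblem

### 2.1 Algorithm and assumptions

Iteration $k$ computes a step $s_k$ with $\|s_k\|\le\Delta_k$ from the model $m_k(s)=f_k+g_k^\top s+\frac12s^\top H_ks$. Put
$$a_k=-g_k^\top s_k,\qquad P_k=m_k(0)-m_k(s_k),\qquad \rho_k=\frac{f_k-f(x_k+s_k)}{P_k}.$$
Then $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise. The parameters satisfy
$$0\le\eta\le\eta_1,\qquad 0<\eta_1\le\eta_2<1,\qquad 0<\gamma_1<1,\qquad \gamma_1\le\gamma_2\le1<\gamma_3.$$

**Assumption f.Bb.** $f_0-f^*\le F<\infty$.

**Assumption f.Lg.** $\nabla f$ is $L$-Lipschitz on $\mathbb R^p$.

**Assumption m.Cvx-Lin.** $0\preceq H_k\preceq M_kI$, where $M_k=M_0+bk$ and $M_0,b>0$.

These three assumptions hold throughout, unless stated otherwise. The first two give $u_0\le\sqrt{2LF}$. For rates we also use the following consequence of $\sigma$-strong convexity.

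**Assumption f.PL.** $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f^*)$ for all $x$, with $\sigma>0$.

### 2.2 Radius update mechanisms

The updates in [1] are mostly set-valued, so we fix a representative of each class. Let $R(\rho)$ equal $\gamma_1$ for $\rho<\eta_1$, $\gamma_2$ for $\eta_1\le\rho<\eta_2$, and $\gamma_3$ for $\rho\ge\eta_2$.

**Update R-delta.** $\Delta_{k+1}=R(\rho_k)\Delta_k$.

**Update R-grad.** $\Delta_k=\mu_ku_k$ and $\mu_{k+1}=R(\rho_k)\mu_k$.

**Update R-step.** $\Delta_{k+1}=R(\rho_k)\|s_k\|$.

**Update R-DFO.** Given $\zeta>0$, set $\Delta_{k+1}=\gamma_3\Delta_k$ if $\rho_k\ge\eta_1$ and $\Delta_k\le\zeta u_k$. Otherwise set $\Delta_{k+1}=\gamma_1\Delta_k$.

**Update R-RTR.** If $\rho_k<\eta_1$, set $\Delta_{k+1}=\gamma_1\|s_k\|$. Otherwise set
$$\tilde\rho_{k+1}=\frac{f_k-f_{k+1}}{-g_{k+1}^\top s_k+\frac12s_k^\top H_{k+1}s_k},\qquad
\Delta_{k+1}=\begin{cases}\gamma_1\|s_k\|,&\tilde\rho_{k+1}<\tilde\eta_1,\\ \Delta_k,&\tilde\eta_1\le\tilde\rho_{k+1}<\tilde\eta_2,\\ \max\{\Delta_k,\gamma_3\|s_k\|\},&\tilde\rho_{k+1}\ge\tilde\eta_2,\end{cases}$$
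with $\tilde\rho_{k+1}=-\infty$ if the denominator vanishes. This is the rule of [9], as stated in [1, Algorithm 2], with equal contraction factors. We assume $0<\tilde\eta_1\le\tilde\eta_2<1$ and
$$\tilde\eta_1<\frac{\gamma_1^2}{1+\gamma_1^2}.\tag{2.1}$$
This holds, for instance, when $\tilde\eta_1=0.05$ and $\gamma_1\ge1/4$.

Write $\delta_k=\mu_k$ for R-grad and $\delta_k=\Delta_k$ for the other rules, and let $\Gamma_k=\delta_{k+1}/\delta_k$. Every rule has $\Gamma_k\le\gamma_3$, and $\Gamma_k\le\gamma_1$ when $\rho_k<\eta_1$. The first three rules have $\Gamma_k\le R(\rho_k)$.

Let $\eta^*=\eta_2$ for the first three rules and $\eta^*=\eta_1$ for the last two. With $c_*=(\eta^*-\varrho_-)/\ln\gamma_3>0$, we have
$$\eta^*=\varrho_-+c_*\ln\gamma_3,\qquad 0\ge\varrho_-+c_*\ln\gamma_1,\qquad \eta_1\ge\varrho_-+c_*\ln\gamma_2.\tag{2.2}$$
The first inequality is a rearrangement of $\varrho_-\le\pi_1\eta^*$. The second is needed only for the first three rules, where it is a rearrangement of $\varrho_-\le(1-\pi_2)\eta_1+\pi_2\eta_2$. The cases of equality correspond.

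### 2.3 Trust-region subproblem

For $\theta=\infty$, the step is a global minimiser of $m_k$ on the ball. For $\theta<\infty$, it is computed by the unpreconditioned Steihaug–Toint method [10, 11]. Starting from zero, this method follows the CG path until it reaches the boundary or the first inner iterate with
$$\|g_k+H_ks\|\le\xi_ku_k,\qquad \xi_k=\min\{\xi,u_k^\theta\},\quad \xi\in(0,1).$$
A direction of nonpositive curvature is followed to the boundary.

**Lemma 2.1.** Let $h_k=\min\{\Delta_k,u_k/M_k\}$. Both solvers satisfy
$$\|s_k\|\ge h_k,\qquad \tfrac12u_kh_k\le P_k\le a_k.\tag{2.3}$$
Truncated CG also satisfies
$$a_k\ge u_kh_k,\qquad P_k\ge\tfrac12a_k,\qquad a_k\ge p^{-1/2}\xi_ku_k\|s_k\|.\tag{2.4}$$

*Proof.* The inequality $P_k\le a_k$ follows from $H_k\succeq0$. An exact solution achieves the Cauchy decrease $\frac12u_kh_k$. It either lies on the boundary or solves $H_ks_k=-g_k$, so $\|s_k\|\ge h_k$.

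For truncated CG, write $s_k=\sum_{j=0}^J\tau_jd_j$, where $J<p$ and the $d_j$ are conjugate. The residuals $r_0=g_k,r_1,\dots,r_J$ are orthogonal, with norms greater than $\xi_ku_k$. The CG recurrences give
$$d_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2},\qquad \tau_j\ge0,\qquad \tau_jd_j^\top H_kd_j\le\|r_j\|^2.$$
Hence $a_k=\sum_j\tau_j\|r_j\|^2$ and $s_k^\top H_ks_k\le a_k$, so $P_k\ge a_k/2$. Moreover $\|d_j\|\le\sqrt p\,\|r_j\|^2/(\xi_ku_k)$, which gives the last inequality of (2.4). Finally, $\tau_0d_0$ is the Cauchy step, so $a_k\ge\tau_0u_k^2\ge u_kh_k$. The lower bounds in (2.3) follow from (2.4). ∎

## 3 Convergence rate under linearly growing Hessians

By the *data* we mean the parameters of the rule and the solver, together with $p,L,F,M_0,b$ and $\delta_0$. The letter $C$ denotes a constant that may change from line to line.

### 3.1 Dynamics of the radius

We first show that the lower-bound condition C.LbR of [1] eventually holds with constant one. The mechanism-dependent constants tabulated in [1] therefore do not enter the exponent.

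**Lemma 3.1.** There is $k_1\ge2$, depending only on the data, such that
$$\Delta_k\ge\frac{\min_{j\le k}u_j}{M_k}\qquad\text{for all }k\ge k_1.$$
For R-grad, $\mu_k\ge1/M_k$ for all $k\ge k_1$.

*Proof.* Put $t=M_k\|s_k\|/u_k$ and $\bar t=\max\{t,t^2\}$. By (2.3), $a_k\ge u_k^2\min\{t,1\}/(2M_k)$, so $\|s_k\|^2\le2\bar ta_k/M_k$. Assumption f.Lg gives
$$f_k-f(x_k+s_k)\ge a_k-\tfrac12L\|s_k\|^2.\tag{3.1}$$
For an accepted step, the denominator of $\tilde\rho_{k+1}$ lies between $a_k-L\|s_k\|^2$ and $a_k+(L+M_{k+1}/2)\|s_k\|^2$. Thus, if $2L\bar t<M_k$,
$$\rho_k\ge1-\frac{L\bar t}{M_k},\qquad \tilde\rho_{k+1}\ge\frac{1-L\bar t/M_k}{1+(2L+M_{k+1})\bar t/M_k},$$
the second bound applying when the step is accepted.

Both bounds decrease with $t$ and tend to $1$ as $t\to0$. At $t=1/\gamma_1$, their limits as $k\to\infty$ are $1$ and $\gamma_1^2/(1+\gamma_1^2)$. By (2.1), there are therefore numbers $t_k\in(0,1/\gamma_1]$, depending only on the data and equal to $1/\gamma_1$ for large $k$, such that $t\le t_k$ implies $\rho_k\ge\eta_2$ and, for R-RTR, $\tilde\rho_{k+1}\ge\tilde\eta_1$.

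If $t\le t_k$, then $\delta_{k+1}\ge\delta_k$, with two possible exceptions. For R-step we have $\Delta_{k+1}\ge h_k$, and a contraction of R-DFO leaves $\Delta_{k+1}\ge\gamma_1\zeta u_k$. If $t>t_k$, then $\Delta_{k+1}\ge\gamma_1t_ku_k/M_k$, or $\mu_{k+1}\ge\gamma_1t_k/M_k$ for R-grad.

Consequently there are $c_k>0$, equal to $1$ for large $k$, such that
$$\Delta_{k+1}\ge\min\{\Delta_k,c_ku_k/M_k\},\qquad\text{or, for R-grad,}\qquad \mu_{k+1}\ge\min\{\mu_k,c_k/M_k\}.$$
Since $M_k\to\infty$, for large $k$ we have $\min_{j<k}c_j/M_j\ge1/M_k$ and $\Delta_0/u_0\ge1/M_k$. Iterating the last display proves the lemma. ∎

### 3.2 Average decrease

Given positive numbers $\omega_k$, define the normalised decrease
$$D_k=\frac{2M_k(f_k-f_{k+1})}{\omega_k^2}.\tag{3.2}$$
We shall repeatedly use summation by parts in the form
$$\sum_{k=m}^{n-1}\frac{V_{k+1}-V_k}{M_k}=\frac{V_n}{M_{n-1}}-\frac{V_m}{M_m}+\sum_{k=m+1}^{n-1}\frac{bV_k}{M_{k-1}M_k}.\tag{3.3}$$
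Uniformly in $m$ and $n$, this is bounded if $V_k$ is bounded. It is bounded below if $m\ge2$ and $-C\ln k\le V_k\le Ck$.

**Proposition 3.2.** Fix $N>0$ and $\nu\in(0,1)$. There are $C$ and $K$, depending only on $N$, $\nu$ and the data, with the following property. Let $k_1\le m\le n$, and let $\omega_m\ge\dots\ge\omega_n$ satisfy $k^{-N}\le\omega_k\le\min_{j\le k}u_j$. Then
$$\sum_{k=m}^{n-1}\frac{D_k}{M_k}\ge\frac{\varrho}{b}\ln\frac nm-C\tag{3.4}$$
holds

(i) with $\varrho=\varrho_-$, for every $\theta$;

(ii) with $\varrho=(1-\nu)\varrho_+$, if $\theta<\infty$ and $M_k\min\{\xi,\omega_k^\theta\}^2\ge K$ for $m\le k<n$.

*Proof.* We have $\sum_{k=m}^{n-1}1/M_k\ge b^{-1}\ln(n/m)-C$. By (3.3), it suffices to find a constant $c>0$ and numbers $V_k$ with
$$D_k\ge\varrho+c(V_{k+1}-V_k),\qquad -C\ln k\le V_k\le Ck.\tag{3.5}$$
By Lemma 3.1 and $\Gamma_k\le\gamma_3$, the choice $V_k=\ln\delta_k$ satisfies these two-sided bounds. Lemma 3.1 also gives $h_k\ge\omega_k/M_k$.

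(i) We always have $D_k\ge0$. By (2.3), $D_k\ge\rho_k$ whenever $\rho_k\ge\eta_1$. Hence (2.2) gives $D_k\ge\varrho_-+c_*\ln\Gamma_k$, which is (3.5).

(ii) Put $\chi_k=p^{-1/2}\min\{\xi,\omega_k^\theta\}$, so that $a_k\ge\chi_k\omega_k\|s_k\|$ by (2.4). For any fixed $c'>0$, the inequality $P_k\ge a_k/2$ gives
$$\rho_k\ge\eta_1\ \text{ and }\ \|s_k\|\ge\frac{c'\chi_k\omega_k}{L}\quad\Longrightarrow\quad D_k\ge\frac{\eta_1c'\chi_k^2M_k}{L}\ge\frac{\eta_1c'K}{pL}.\tag{3.6}$$
If $\rho_k\ge\eta_1$ and $\|s_k\|<2\nu\chi_k\omega_k/L$, then (3.1) and (2.4) give
$$f_k-f_{k+1}\ge(1-\nu)a_k\ge(1-\nu)\omega_k^2/M_k.$$
Thus, for $K$ large, $D_k\ge2(1-\nu)$ whenever $\rho_k\ge\eta_1$.

*Case 1: R-delta, R-grad and R-DFO.* The quantity $\pi_1+\ln\Gamma_k/\ln(\gamma_3/\gamma_1)$ is always at most $1$, and is at most $0$ when $\rho_k<\eta_1$. Therefore
$$D_k\ge2(1-\nu)\Big(\pi_1+\frac{\ln\Gamma_k}{\ln(\gamma_3/\gamma_1)}\Big),$$
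which is (3.5).

*Case 2: R-step and R-RTR.* Set
$$B_k=2(1-\eta_1)\chi_k\omega_k/L,\qquad V_k=\ln\max\{\Delta_k,\gamma_1B_k\}.$$
The sequence $B_k$ is nonincreasing and at most $2u_0/L$, so $V_k$ satisfies the bounds in (3.5).

If $\rho_k<\eta_1$, then (3.1) and $P_k\le a_k$ give $\frac12L\|s_k\|^2>(1-\eta_1)a_k$. Hence $\Delta_k\ge\|s_k\|>B_k$ and $V_{k+1}\le V_k+\ln\gamma_1$.

If $\rho_k\ge\eta_1$, then $\Delta_{k+1}\le\max\{\Delta_k,\gamma_3\|s_k\|\}$. Hence $V_{k+1}\le V_k+\ln\gamma_3$, and $V_{k+1}\le V_k$ unless $\|s_k\|>\gamma_1B_k/\gamma_3$. In that event, (3.6) gives $D_k\ge2+2\ln\gamma_3/\ln(1/\gamma_1)$ for $K$ large.

In every case,
$$D_k\ge2(1-\nu)\Big(1+\frac{V_{k+1}-V_k}{\ln(1/\gamma_1)}\Big),$$
which is (3.5). ∎

### 3.3 The rate

**Theorem 3.3.** Assume f.Bb, f.Lg, f.PL and m.Cvx-Lin. Use a rule of Section 2.2, with (2.1) for R-RTR, and a solver $\theta\in[0,\infty]$. For every $E\in(0,E^*)$ there is $C$, depending only on $E$, $\sigma$ and the data, such that
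$$f_n-f^*\le Cn^{-E}\qquad\text{for all }n\ge1.$$

*Proof.* Take $\omega_k^2=2\sigma(f_k-f^*)$. This sequence is nonincreasing, and f.PL gives $\omega_k\le\min_{j\le k}u_j$. The numbers $\Phi_k=-\ln\omega_k^2$ satisfy
$$\Phi_{k+1}-\Phi_k\ge\sigma D_k/M_k.$$
By (1.1), either $E<\sigma\varrho_-/b$, or $\theta<\infty$, $E\theta<1$ and $E\le(1-\nu)\sigma\varrho_+/b$ for some $\nu\in(0,1)$.

If $\Phi_k\le E\ln k$, then $\omega_k\ge k^{-E/2}$. In the second alternative, this implies the condition of Proposition 3.2(ii), with $N=E/2$, once $k\ge k_2$ for some $k_2\ge k_1$. In the first alternative, put $k_2=k_1$.

It suffices to consider $n\ge k_2$ with $\Phi_n\le E\ln n$. Let $m\ge k_2$ be the smallest index such that $\Phi_k\le E\ln k$ for all $m\le k\le n$. Either $m=k_2$ and $\Phi_m\ge-\ln(2\sigma F)$, or $\Phi_m\ge\Phi_{m-1}>E\ln(m-1)$. In both cases $\Phi_m\ge E\ln m-C$. Proposition 3.2 now gives
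$$\Phi_n\ge\Phi_m+E\ln(n/m)-C\ge E\ln n-C.\qquad∎$$

## 4 Worst-case examples

### 4.1 Test functions and models

Write $x=(v,y)\in\mathbb R^3\times\mathbb R$ and take
$$f(v,y)=\varphi(v)+\tfrac12Ly^2,\qquad y_0=0,$$
in one of two cases.

- **(Q)** $\varphi(v)=\frac12\sigma\|v\|^2$, $v_0\ne0$ and $\omega_k^2=2\sigma f_k$.
- **(Aff)** $\varphi$ is affine with $\|\nabla\varphi\|=\varepsilon\in(0,1]$. Here we set $\sigma=0$ and $\omega_k=\varepsilon$.

The second function is unbounded below and will be modified in Section 5. In both cases we require
$$L\ge128\gamma_3^2\gamma_1^{-4}\sigma,\qquad\text{and, for R-DFO,}\quad L\ge8/\zeta.\tag{4.1}$$
Put $G_k=\|\nabla\varphi(v_k)\|$ and $\hat v_k=\nabla\varphi(v_k)/G_k$. Then $G_k\le\omega_k\le u_k$ and $u_k^2=G_k^2+L^2y_k^2$.

We define $D_k$ by (3.2). In case (Q), $f_{k+1}=(1-\sigma D_k/M_k)f_k$. If $D_k$ is bounded and $M_0$ is large, it follows that
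$$\ln f_n=-\sigma\sum_{k<n}D_k/M_k+\mathcal O(1).\tag{4.2}$$
Below, $x_0$ and $\delta_0$ are fixed before $M_0$ is taken large. In case (Aff), neither the required size of $M_0$ nor the constants $C$ depend on $\varepsilon$ or $v_0$.

The next lemma turns a prescribed step into the output of the solver.

**Lemma 4.1.** Let $g$ and $s$ be linearly independent, with $a=-g^\top s>0$ and $\|s\|\le\Delta$. Let $\vartheta$ be the angle between $s$ and $-g$. Let $\Pi$ be the orthogonal projector onto their span, and $\mathbf n$ a unit vector of that plane orthogonal to $s$. For $\lambda,\lambda'>0$, the matrix
$$H=\frac{gg^\top}{a}+\lambda\mathbf n\mathbf n^\top+\lambda'(I-\Pi)$$
is positive definite, with $\|H\|\le\max\{\|g\|^2/a+\lambda,\lambda'\}$. The exact solver returns $s$, with predicted decrease $a/2$. Truncated CG also returns $s$ if its relative tolerance is less than
$$\frac{\lambda\sin\vartheta\cos\vartheta}{\|g\|^2/a+\lambda\sin^2\vartheta}.\tag{4.3}$$

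*Proof.* The vectors $g$ and $\mathbf n$ span the plane, so $H\succ0$. The norm bound is immediate. Since $Hs=-g$, the step $s$ is the unconstrained minimiser of the model.

The plane is invariant under $H$. The components of $Hg/\|g\|$ along and orthogonal to $g$ have lengths $\|g\|^2/a+\lambda\sin^2\vartheta$ and $\lambda\sin\vartheta\cos\vartheta$. Hence (4.3) is the relative residual of the first CG iterate. That iterate is interior, because CG iterates increase strictly in norm [10] and the second one is $s$. ∎

On our test functions, if such a step has last coordinate $z$, then
$$\rho=2-q/a,\qquad\text{where}\quad q=s^\top\nabla^2f\,s=\sigma\|s\|^2+(L-\sigma)z^2\ge Lz^2.\tag{4.4}$$

### 4.2 Short steps

**Proposition 4.2.** For every $\theta$ and all large $M_0$, there are models $0\prec H_k\preceq M_kI$ for which $D_k\le2$ and
$$\sum_{k<n}\frac{D_k}{M_k}\le\frac{\varrho_+}{b}\ln n+C\qquad(n\ge1).$$
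With $2$ in place of $\varrho_+$, this holds for an arbitrary radius rule.

*Proof.* If $y_k=0$ and $H_k=M_kI$, both solvers return $-\tau g_k$ with $0<\tau\le1/M_k$. Then $y_{k+1}=0$, $u_{k+1}\le u_k=\omega_k$ and $D_k\le2$. Using this model at every iteration proves the last assertion, and hence the cases R-step and R-RTR.

For the other three rules, put $Z_k=L\Delta_k/u_k$ and take $M_0\ge\max\{2L,L/\min\{Z_0,8\gamma_1\}\}$. We maintain $y_k=0$ and $Z_k\ge\min\{Z_0,8\gamma_1\}$.

If $Z_k<8$, use $H_k=M_kI$. Then $s_k=-g_k/M_k$ and $\rho_k=2-\sigma/M_k\ge1$. Hence $\Gamma_k=\gamma_3$, by (4.1) in the case of R-DFO.

If $Z_k\ge8$, apply Lemma 4.1 with
$$s_k=\frac{4u_k}{L}\big(-\sqrt3\,\hat v_k,\ 1\big),\qquad\lambda=\lambda'=L.$$
Here $\|s_k\|=8u_k/L$, $a_k=4\sqrt3u_k^2/L$ and $\vartheta=30^\circ$. The quantity (4.3) equals $3/(1+\sqrt3)>1$, so both solvers return $s_k$. By (4.4), $\rho_k\le2-4/\sqrt3<0$. The step is rejected and $\Gamma_k=\gamma_1$.

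In both cases $Z_{k+1}\ge\Gamma_kZ_k$, which preserves the lower bound on $Z_k$. After a possible initial string of rejections, which contributes nothing to the sum, we also have $Z_k\le16\gamma_3$. Finally,
$$D_k\le2\Big(\pi_1+\frac{\ln\Gamma_k}{\ln(\gamma_3/\gamma_1)}\Big)\le2\pi_1+\frac{2(\ln Z_{k+1}-\ln Z_k)}{\ln(\gamma_3/\gamma_1)},$$
and (3.3) completes the proof. ∎

### 4.3 Long steps

To reach $\varrho_-$, we use steps of length of order $u_k/\sqrt{M_k}$ that are almost orthogonal to the gradient. The model predicts a decrease of order $u_k^2/M_k$, and the curvature of $f$ cancels a prescribed part of the linear decrease.

**Proposition 4.3.** Let $A>1$ and use the exact solver. For all large $M_0$, there are models $0\prec H_k\preceq M_kI$ for which $D_k\le A$ and
$$\sum_{k<n}\frac{D_k}{M_k}\le\frac{A\varrho_-}{b}\ln n+C\qquad(n\ge1).$$
In case (Q), the sum equals $(A\varrho_-/b)\ln n+\mathcal O(1)$. Moreover, in that case every model comes from Lemma 4.1 with (4.3) at least $c/\sqrt{M_k}$, for some constant $c>0$.

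*Proof.* **Step 1: the target ratios.** Choose $\beta\in(0,1)$ with
$$(1+\beta^2)/A+\beta\le1,\qquad 16A\beta<1-\eta_1.$$
Every step will satisfy
$$\|s_k\|=\Delta_k,\qquad a_k=A\omega_k^2/M_k.$$
Put $X_k=L\Delta_k^2/a_k$, except for R-grad, where $X_k=L\mu_k^2\omega_k^2/a_k$. Let
$$X^-=16\gamma_1^{-2},\qquad X^+=32\gamma_3^2\gamma_1^{-4}.$$
For large $M_0$ we have $X_0>X^-$. We maintain the invariants
$$X_k\ge16,\qquad L|y_k|\le\beta G_k.\tag{4.5}$$
They imply $u_k^2\le2G_k^2$ and $X_k\le L\Delta_k^2/a_k\le2X_k$.

Say that we are in the *middle case* if $\varrho_-<\pi_1\eta^*$. This occurs only for the first three rules, and then $\eta_1<\eta_2$ and $\varrho_-=(1-\pi_2)\eta_1+\pi_2\eta_2$. We arrange the following outcomes.

- If $X_k\le X^-$, then $\rho_k=\eta^*$ and $\Gamma_k=\gamma_3$.
- If $X^-<X_k\le X^+$ in the middle case, then $\rho_k=\eta_1$ and $\Gamma_k=\gamma_2$.
- Otherwise $\rho_k<0$ and $\Gamma_k=\gamma_1$.

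Let $w_k=\max\{\rho_k,0\}$. Since $P_k=a_k/2$, we will have $D_k=Aw_k$ and $\omega_{k+1}^2=(1-\sigma Aw_k/M_k)\omega_k^2$. For large $M_0$ it follows that
$$0\le\ln\frac{a_k}{a_{k+1}}\le\frac{b+2\sigma A}{M_k},\qquad 0\le\ln\frac{X_{k+1}}{\Gamma_k^2X_k}\le\frac{b+2\sigma A}{M_k}.\tag{4.6}$$
In particular $X_{k+1}\ge16$, because contractions occur only when $X_k>X^-$.

**Step 2: the steps.** For a rejection take $z_k^2=4a_k/L$, so that (4.4) gives $\rho_k\le-2$. For an accepted step with target ratio $\rho_k$, take
$$z_k^2=\frac{(2-\rho_k)a_k-\sigma\Delta_k^2}{L-\sigma},$$
so that (4.4) gives that ratio. In this case $X_k\le X^+$, and (4.1) gives $\sigma\Delta_k^2\le a_k/2$. In both cases,
$$a_k/(2L)\le z_k^2\le4a_k/L.\tag{4.7}$$
Choose the sign of $z_k$ so that $y_kz_k\le0$, and put $\alpha_k=(a_k+Ly_kz_k)/G_k$. For $M_0\ge4AL$,
$$|\alpha_k|\le\max\{a_k/G_k,|z_k|\}\le2\sqrt{a_k/L}.$$
Hence $\alpha_k^2+z_k^2\le8a_k/L\le\Delta_k^2/2$.

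Choose a unit vector $e_k\in\mathbb R^3$ orthogonal to $\hat v_k$ and, if $k\ge1$, to the $v$-component of $s_{k-1}$. Set
$$s_k=\Big(-\alpha_k\hat v_k+\sqrt{\Delta_k^2-\alpha_k^2-z_k^2}\;e_k,\ \ z_k\Big).$$
Then $\|s_k\|=\Delta_k$, $-g_k^\top s_k=a_k$ and $\sin^2\vartheta_k\ge1/2$.

Take $H_k$ from Lemma 4.1 with $\lambda=\beta M_k$ and $\lambda'\in(0,L]$. The value of $\lambda'$ matters only in Step 3. Since $u_k^2/a_k\le(1+\beta^2)M_k/A$, we have $H_k\preceq M_kI$.

We now check the second invariant after an accepted step. We have $|y_{k+1}|\le\max\{|y_k|-|z_k|,|z_k|\}$. Since $\alpha_k\le a_k/G_k$, we also have
$$G_{k+1}\ge G_k-\sigma\alpha_k\ge(1-2\sigma A/M_k)G_k.$$
By (4.7), for large $M_0$,
$$\frac{L|y_{k+1}|}{G_{k+1}}\le\frac{\max\{\beta-\sqrt{AL/(2M_k)},\ \sqrt{8AL/M_k}\}}{1-2\sigma A/M_k}\le\beta.$$

**Step 3: the radius updates.** Since $\|s_k\|=\Delta_k$, the first three rules produce the announced factors, and so do the last two at rejections. For R-DFO, an accepted step has $\Delta_k^2\le X^+A\omega_k^2/(LM_k)\le\zeta^2u_k^2$ for large $M_0$. Thus $\Gamma_k=\gamma_3$.

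For R-RTR, let step $k$ be accepted, so that $q_k=(2-\eta_1)a_k$. Construct $s_{k+1}$ for the intended radius $\gamma_3\Delta_k$. We choose $\lambda'$ in $H_{k+1}$ so that
$$s_k^\top H_{k+1}s_k=q_k.\tag{4.8}$$
Since $g_{k+1}^\top s_k=q_k-a_k$, this gives $\tilde\rho_{k+1}=1$, and the rule does return the intended radius.

To solve (4.8), let $\mathbf n$, $\Pi$ and $\vartheta$ refer to iteration $k+1$. Then
$$s_k^\top H_{k+1}s_k=\frac{(1-\eta_1)^2a_k^2}{a_{k+1}}+\beta M_{k+1}(\mathbf n^\top s_k)^2+\lambda'\|(I-\Pi)s_k\|^2.$$
By (4.6), we may assume $a_k/a_{k+1}\le\min\{2,(1-\eta_1)^{-2}\}$. The first term is then at most $a_k$. Up to sign,
$$\mathbf n=\frac1{\sin\vartheta}\Big(\frac{g_{k+1}}{u_{k+1}}+\cos\vartheta\,\frac{s_{k+1}}{\Delta_{k+1}}\Big),\qquad\cos\vartheta=\frac{a_{k+1}}{u_{k+1}\Delta_{k+1}}.$$
Using $a_{k+1}\le a_k$ and $\Delta_k\le\Delta_{k+1}$, we obtain
$$(\mathbf n^\top s_k)^2\le\frac{8a_k^2}{u_{k+1}^2}\le\frac{16Aa_k}{M_{k+1}}\le\frac{\Delta_k^2}{4}.$$
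The first two terms therefore sum to at most $(1+16A\beta)a_k<q_k$.

By the choice of $e_{k+1}$, the component of $s_k$ along $s_{k+1}$ has squared length at most $\Delta_k^2/2$. Hence $\|(I-\Pi)s_k\|^2\ge\Delta_k^2/4$, and (4.8) has a solution with $0<\lambda'\le4q_k/\Delta_k^2\le L/2$. This completes the inductive construction.

**Step 4: the average decrease.** Take $M_0$ so large that, by (4.6), $X_{k+1}\le2\Gamma_k^2X_k$ always and $X_{k+1}\le\Gamma_kX_k$ whenever $\Gamma_k<1$. There is then a first index $k_0$ with $X_{k_0}\le X^+$, and all earlier steps are rejected. For $k\ge k_0$ we have $16\le X_k\le2X^+$. By (4.6) and (3.3), the sums
$$\sum_{k_0\le k<n}\frac{\ln\Gamma_k}{M_k}$$
are bounded, uniformly in $k_0$ and $n$.

By (2.2), $w_k\ge\varrho_-+c_*\ln\Gamma_k$. This gives the lower estimate in case (Q). For the upper estimate there are three possibilities.

- Outside the middle case, $w_k=\varrho_-+c_*\ln\Gamma_k$ at every iteration.
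- In the middle case with $\gamma_2<1$, we have $X_k\le X^+$ for all $k\ge k_0$. No further rejection occurs, so the same equality holds for $k\ge k_0$.
- In the middle case with $\gamma_2=1$, we always have $X_k>X^-$, because $\gamma_1^2X^+>X^-$. Hence $w_k\le\eta_1=\varrho_-$.

Each possibility gives the upper estimate.

Finally, (4.3) is at least $\beta\cos\vartheta_k/\sqrt2$, and
$$\cos^2\vartheta_k=\frac{a_k^2}{u_k^2\Delta_k^2}\ge\frac{AL}{4X_kM_k}.$$
Since $X_k\le\max\{X_0,2X^+\}$, the last assertion follows. ∎

### 4.4 Sharpness of the exponent

**Theorem 4.4.** Fix $\sigma,b>0$, a rule of Section 2.2 and a solver $\theta\in[0,\infty]$. Let $L$ satisfy (4.1), and let
$$f(v,y)=\tfrac12\sigma\|v\|^2+\tfrac12Ly^2\qquad\text{on }\mathbb R^3\times\mathbb R.$$
For every $E>E^*$ there are $M_0$, $x_0$, $\delta_0$, a constant $c>0$ and models $0\prec H_k\preceq(M_0+bk)I$ such that
$$f_n-f^*\ge cn^{-E}\qquad\text{for all }n\ge1.$$

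*Proof.* If $E>\sigma\varrho_+/b$, use Proposition 4.2 and (4.2).

Otherwise, (1.1) gives $E>\sigma\varrho_-/b$ and $E>1/\theta$. In particular $\theta>0$. Apply Proposition 4.3 with $A=Eb/(\sigma\varrho_-)>1$. By (4.2), $f_n$ is bounded above and below by positive multiples of $n^{-E}$. This settles the case $\theta=\infty$.

For finite $\theta$, multiply $x_0$ and $\Delta_0$ by $\tau>0$ and keep the same matrices. With the exact solver, all iterates, gradients, steps and radii are multiplied by $\tau$. The ratios and the quantities (4.3) are unchanged. The CG tolerances along the scaled run satisfy
$$\xi_k\le C\tau^\theta(k+1)^{-E\theta/2}.$$
Since $E\theta>1$, a sufficiently small $\tau$ makes $\xi_k$ smaller than (4.3) for every $k$. By Lemma 4.1, truncated CG then generates the same run. ∎

## 5 First-order worst-case complexity

We now drop f.PL and let $T_\varepsilon=\inf\{k:u_k<\varepsilon\}$.

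**Theorem 5.1.** Use a rule of Section 2.2, with (2.1) for R-RTR. Put $\varrho=\varrho_-$ if $\theta=\infty$ and $\varrho=\varrho_+$ otherwise. Let $A>1$.

(i) Under f.Bb, f.Lg and m.Cvx-Lin, for all sufficiently small $\varepsilon$,
$$\ln T_\varepsilon\le A\,\frac{2bF}{\varrho\,\varepsilon^2}+C\ln\frac1\varepsilon.$$
The constant $C$ and the range of $\varepsilon$ depend only on $A$ and the data.

(ii) Fix $F,L,b,\delta_0>0$, with $L\zeta\ge8$ for R-DFO, and let $M_0$ be large enough. For all sufficiently small $\varepsilon$, there are a convex function on $\mathbb R^4$, a starting point and positive definite models satisfying the same assumptions, for which
$$\ln T_\varepsilon\ge\frac1A\,\frac{2bF}{\varrho\,\varepsilon^2}-C.$$
Neither $M_0$ nor $C$ depends on $\varepsilon$.

*Proof.* (i) Take $\omega_k=\varepsilon$, $N=1$ and $1-\nu=1/A$. Let $m=\lceil\varepsilon^{-1-2\theta}\rceil$ for finite $\theta$, and $m=\lceil1/\varepsilon\rceil$ otherwise. For small $\varepsilon$ we have $m\ge k_1$. For finite $\theta$ and $k\ge m$, we also have
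$$M_k\min\{\xi,\varepsilon^\theta\}^2\ge b\xi^2/\varepsilon\ge K.$$
If $m\le n<T_\varepsilon$, Proposition 3.2 gives
$$F\ge\frac{\varepsilon^2}{2}\sum_{k=m}^{n-1}\frac{D_k}{M_k}\ge\frac{\varepsilon^2}{2}\Big(\frac{\varrho}{Ab}\ln\frac nm-C\Big).$$
Since $\ln m=\mathcal O(\ln(1/\varepsilon))$, the bound follows.

(ii) Let $v^{(1)}$ denote the first coordinate of $v$. Take $f(v,y)=\phi(v^{(1)})+\frac12Ly^2$, where
$$\phi(t)=\begin{cases}\frac12Lt^2,&|t|\le\varepsilon/L,\\ \varepsilon|t|-\varepsilon^2/(2L),&\text{otherwise.}\end{cases}$$
This function is convex, satisfies f.Lg and has $f^*=0$. Start with $y_0=0$, $v_0^{(1)}>0$ and $f_0=F$. On the half-space $v^{(1)}\ge\varepsilon/L$, the function coincides with one of type (Aff).

On the latter function, run the construction of Proposition 4.3 if $\theta=\infty$, and that of Proposition 4.2 otherwise. In both constructions $L|y_k|\le\varepsilon$, and a trial step lowers $v^{(1)}$ by at most $7\varepsilon/L$. While $f_k\ge10\varepsilon^2/L$, we have $v_k^{(1)}\ge10\varepsilon/L$, so the trial point stays in the half-space.

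Up to the first index $n$ with $f_n<10\varepsilon^2/L$, the run is therefore a run on $f$ with $u_k\ge\varepsilon$. This index is finite by (i), and $T_\varepsilon\ge n$. Finally,
$$F-\frac{10\varepsilon^2}{L}\le\frac{\varepsilon^2}{2}\sum_{k<n}\frac{D_k}{M_k}\le\frac{\varepsilon^2}{2}\Big(\frac{A\varrho}{b}\ln n+C\Big).\qquad∎$$

## 6 Discussion

### 6.1 The best exponent over all radius rules

With exact solutions, all five mechanisms have an exponent below $\sigma/b$. The next result shows that a different radius rule removes this loss.

**Proposition 6.1.** Under f.Bb, f.Lg, f.PL and m.Cvx-Lin, and with either solver, no radius rule guarantees $f_k-f^*=\mathcal O(k^{-E})$ for any $E>2\sigma/b$. The rule $\Delta_k=(k+1)^{-2/3}u_k$ guarantees it for every $E<2\sigma/b$.

*Proof.* The first assertion follows from Proposition 4.2 and (4.2).

For the second, an exact solution satisfies $(H_k+\lambda I)s_k=-g_k$ with $0\le\lambda\le u_k/\Delta_k$. Hence
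$$a_k=s_k^\top(H_k+\lambda I)s_k\ge\frac{u_k^2}{M_k+(k+1)^{2/3}}.$$
Truncated CG satisfies the same lower bound by (2.4). Since $\|s_k\|^2\le(k+1)^{-4/3}u_k^2=o(a_k)$, inequality (3.1) shows that all late steps are accepted, with
$$f_k-f_{k+1}\ge(1-o(1))\frac{u_k^2}{bk}\ge(1-o(1))\frac{2\sigma}{bk}(f_k-f^*).\qquad∎$$

### 6.2 Indefinite models

Several entries of Table 1 remain valid for indefinite models when $\eta_1$ is small.

**Proposition 6.2.** Replace m.Cvx-Lin by $\|H_k\|\le M_0+bk$. Suppose that $\gamma_2=1$ and
$$\eta_1<\frac{2\gamma_1^2}{3+2\gamma_1^2}.$$
Then Theorems 3.3, 4.4 and 5.1 remain valid for R-delta, R-grad and R-DFO with every $\theta$, and for R-step with $\theta=\infty$.

*Proof.* The lower bounds are unaffected. Lemma 2.1 remains true except for $P_k\le a_k$. In the listed cases, that inequality was used only in Lemma 3.1, so it suffices to prove that lemma again.

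An exact solution satisfies $(H_k+\lambda I)s_k=-g_k$ and $H_k+\lambda I\succeq0$, with $0\le\lambda\le M_k+u_k/\Delta_k$. Hence
$$a_k\ge\frac{u_k^2}{2M_k+u_k/\Delta_k}\ge\tfrac13u_kh_k.$$
Truncated CG satisfies the last bound by (2.4). In the notation of Lemma 3.1, we obtain $\|s_k\|^2\le3\bar ta_k/M_k$. Since $P_k\le a_k+\frac12M_k\|s_k\|^2$,
$$\rho_k\ge\frac{1-3L\bar t/(2M_k)}{1+3\bar t/2}$$
whenever the numerator is positive. This bound tends to $1$ as $t\to0$. At $t=1/\gamma_1$, it tends to $2\gamma_1^2/(3+2\gamma_1^2)>\eta_1$ as $k\to\infty$. Because $\gamma_2=1$, the rest of the proof of Lemma 3.1 needs only $\rho_k\ge\eta_1$, and it applies unchanged. ∎

## 7 Conclusion

For convex models with linearly growing Hessians, the worst-case exponent of each of the five rules is governed by two numbers. The number $\varrho_-$ is the least average ratio, with rejections counted as zero, that keeps the radius from shrinking geometrically. The number $\varrho_+$ depends on whether short successful steps can enlarge the radius and so make room for later rejections. The inner tolerance selects between them through (1.1), and the examples show that the resulting exponents cannot be improved under these assumptions.

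Two cases remain undetermined. One is that of indefinite models outside Proposition 6.2. The other is the retrospective rule when (2.1) fails.
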